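# Deterministic Refund Mechanisms as Longest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one item to one buyer, who learns her value only after the purchase and may then return the item for a refund. Suppose there are $m$ buyer types, ordered by first-order stochastic dominance, and $n$ possible values. Alaei, Chawla, Huang, Makhdoumi and Malekian showed that an optimal deterministic refund mechanism with at most $n$ options can be computed in time $O(mn^2)$. We give a short, self-contained proof, with running time $O(mn)$. Every monotone path in the grid of types and values defines a mechanism, and a greedy walk turns every mechanism into a path that earns at least as much. The proof needs no payment identity, virtual values, or characterization of incentive compatibility. Under the same ordering assumption, the grid also yields their algorithms for bounded menus and for ordered or uniformly distributed item types.

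**Keywords:** Refunds · Sequential screening · Menu size · Dynamic programming.

## 1 Introduction

A customer who orders a coat online finds out whether she likes it when the parcel arrives. The shop can offer her a low price with a small refund, or a higher price with a generous one. Her choice depends on how likely she is to keep the coat, so a menu of such offers separates customers with different expectations. Which menu earns the most?

Alaei, Chawla, Huang, Makhdoumi and Malekian [1] study this question for buyer types ordered by first-order stochastic dominance. Their main algorithmic result [1, Theorem 3] concerns $m$ types and $n$ possible values. It states that a dynamic program finds an optimal deterministic refund mechanism in time $O(mn^2)$, and that this mechanism has at most $n$ options.

Their proof has several layers. They characterize incentive compatibility by monotonicity, derive payment identities for prices and refunds, and rearrange the resulting sums into virtual welfare. They then bound the menu size by merging options, and use a perturbation argument to move the refunds onto the value set. The dynamic program maximizes virtual welfare over the remaining menus.

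We give a **direct proof from two short lemmas**. Lemma 1 turns a path in a weighted grid into a mechanism whose revenue is the weight of the path. Lemma 2 turns any mechanism into a path that earns at least as much. The theorem follows by computing a longest path (Theorem 1). Its proof is complete at the end of Section 3.2.

**A greedy walk.** The saving comes from Lemma 2. We visit the types in increasing order while lowering a tentative refund through the value set, and we maintain one lower bound on the utilities of the remaining types. The walk is monotone and visits only possible values. We therefore never have to prove that the given mechanism is monotone, identify its binding constraints, or round its refunds in a separate step.

**Menu size.** The mechanism of a path has at most one option per row of the grid, which gives the bound $n$. The later sections use the same grid to prove the other algorithmic theorems of [1]. All the results below assume finitely many ordered buyer types, and optimality is among deterministic mechanisms.

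| Setting | Quantity | Bound in [1] | Bound here |
|---|---|---|---|
| $n$ values | options | $n$ | $n$ |
| | time | $O(mn^2)$ | $O(mn)$ |
| | time, at most $c$ options | $O(mn^2c^2)$ | $O(mnc)$ |
| $k$ item types, ordered or uniform | options | $k+1$ | $k$ |
| | time | $O(mk^2)$ | $O(mk^2)$ |
| | time, at most $c$ options | $O(mk^2c^2)$ | $O(mk^2c)$ |

Appendix A recovers a discrete virtual value characterization as a consequence. We do not treat continuous types or randomized mechanisms.

### 1.1 Related literature

The model, the theorem and its variants are due to Alaei et al. [1], as is the sorting reduction in Section 5. We know of no other proof of their theorem in the literature.

The model is a form of sequential screening. Courty and Li [2] describe deterministic sequential mechanisms as menus of refund contracts and analyze them through virtual surplus. Reading a contract as a call option is standard (see Eső and Szentes [3]), and so is the single-crossing property (2) below. Krähmer and Strausz [5] show that sequential screening is equivalent to a static screening problem.

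Our argument also draws on nonlinear pricing. Lemma 1 prices each increment at its worth to the lowest type who buys it. This is the idea behind the type-assignment and demand-profile methods of Goldman, Leland and Sibley [4] and Wilson [9]. Screening with finitely many types is treated by Lovejoy [6], and through shortest paths by Malakhov and Vohra [7].

Finally, Lemma 2 uses only participation and downward incentive constraints, including those between nonadjacent types. The sufficiency of these constraints in one-dimensional screening goes back to Moore [8], and Yang [10] proves a general version by a variational argument. We invoke none of these results. Our contribution is the walk that handles monotonicity, prices and rounding in one induction, together with the use of the grid in Section 4.

## 2 Problem Formulation

**Buyer types and values.** The buyer has type $t\in[m]$ with probability $f_t$. In [1], $f_t=1/m$, but we allow any prior. Put $\bar F_t=f_t+\dots+f_m$. Given her type, her value has distribution $G_t$ on $V=\{v_1<\dots<v_n\}$, where $v_1\ge 0$. Write $q_t(x)=\Pr_{v\sim G_t}[v\ge x]$.

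**Assumption 1 (Ordered types).** For every $x$, the probability $q_t(x)$ is nondecreasing in $t$.

This assumption is in force throughout. Running times count arithmetic operations and comparisons.

### 2.1 Deterministic refund mechanisms and incentive compatibility

An *option* is a pair $(p,R)$ of real numbers. A buyer who takes it pays $p$, receives the item, and learns $v$. She keeps the item if $v\ge R$, and otherwise returns it for the refund $R$.

**Definition 1 (Mechanism).** A *deterministic refund mechanism*, or simply a *mechanism*, assigns an option to every type, subject to two conditions. Each type has nonnegative expected utility for her own option (IR), and she weakly prefers it to the option of any other type (IC). The *menu* is the set of assigned options. The *revenue* is the expected payment net of refunds.

Call $a=p-R$ the *fee* of an option. In effect, the buyer pays $a$ for the right to buy the item at price $R$ after seeing $v$. To type $t$ this right is worth

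$$C_t(R)=\mathbb E_{v\sim G_t}\big[(v-R)^+\big]=\int_R^\infty q_t(x)\,dx .$$

Her expected utility and net payment are therefore

$$\text{utility}=C_t(R)-a,\qquad \text{payment}=a+R\,q_t(R). \tag{1}$$

They add up to the welfare $W_t(R)=\mathbb E_{v\sim G_t}\big[v\,\mathbf 1[v\ge R]\big]$. By Assumption 1, for types $y\ge t$,

$$C_y(R)-C_t(R)=\int_R^\infty\big(q_y(x)-q_t(x)\big)\,dx\quad\text{is nonincreasing in }R. \tag{2}$$

Finally, $C_t(v_n)=0$, and lowering $R$ from $v_j$ to $v_{j-1}$ raises $C_t$ by

$$\delta_t(j)=(v_j-v_{j-1})\,q_t(v_j),$$

which is nondecreasing in $t$.

### 2.2 A path formulation

Consider the grid with vertices $(t,j)$, where $t\in[m+1]$ is the *column* and $j\in[n]$ is the *row*. Column $m+1$ is a dummy, with $\bar F_{m+1}=0$ and $q_{m+1}\equiv1$. A *path* runs from $(1,n)$ to $(m+1,1)$ by steps of two kinds:

- a *down step* $(t,j)\to(t,j-1)$, of weight $\bar F_t\,\delta_t(j)$;
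- a *right step* $(t,j)\to(t+1,j)$, of weight $f_t\,v_j\,q_t(v_j)$.

Let $w(P)$ be the total weight of a path $P$. We say that $P$ *uses* a row if it takes a right step in that row.

**Definition 2 (Mechanism of a path).** Follow $P$ with a running fee $a$, initially $0$. At a down step from $(t,j)$, add $\delta_t(j)$ to $a$. At a right step from $(t,j)$, assign type $t$ the option with fee $a$ and refund $v_j$. Call this assignment $M(P)$.

**Lemma 1.** *For every path $P$, the assignment $M(P)$ is a mechanism. It has revenue $w(P)$ and one option for each row that $P$ uses.*

*Proof.* By (1), the utility of type $y$ for an option of $M(P)$ is

$$\sum\big(\delta_y(i)-\delta_t(i)\big),$$

summed over the down steps $(t,i)\to(t,i-1)$ taken before that option is assigned. A term is nonnegative if $t\le y$ and nonpositive if $t>y$. Her own option collects exactly the terms with $t\le y$. This gives both IR and IC.

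A down step in column $t$ is charged to the types $t,\dots,m$, whose total probability is $\bar F_t$. So the down steps account for the expected fee, and the right steps account for the rest of the payment in (1). The fee is constant along a row, so each used row supplies one option. ∎

## 3 Optimal deterministic mechanism in the discrete model

### 3.1 Menu size

We now show that the mechanisms $M(P)$ are the only ones the seller needs.

**Lemma 2.** *For every mechanism $M$ there is a path $P$ such that every type pays at least as much, in expectation, under $M(P)$ as under $M$. Moreover, $M(P)$ has no more options than $M$.*

The idea is to step down whenever the current type would keep the item at the next lower value. Every higher type can imitate her, which limits what $M$ can charge those types.

*Proof.* Let $R_t$ and $u_t$ be the refund and utility of type $t$ under $M$. From $(t,j)$ with $t\le m$, step down if $j>1$ and $R_t\le v_{j-1}$, and otherwise step right. In column $m+1$, step down to the end. We claim that at each vertex $(t,j)$ of this path, the running fee $a$ satisfies

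$$u_y\ge C_y(v_j)-a\qquad\text{for all types } y\ge t. \tag{3}$$

At $(1,n)$ this is IR. A right step preserves (3), and in column $m+1$ it is vacuous. At a down step from $(t,j)$ with $t\le m$, every type $y\ge t$ has

$$
\begin{aligned}
u_y&\ge u_t+C_y(R_t)-C_t(R_t) &&\text{by IC}\\
&\ge u_t+C_y(v_{j-1})-C_t(v_{j-1}) &&\text{by (2), as } R_t\le v_{j-1}\\
&\ge C_y(v_{j-1})-\big(a+\delta_t(j)\big) &&\text{by (3) for type } t.
\end{aligned}
$$

This is (3) at the next vertex, so the claim holds.

Now consider the right step from $(t,j)$. Here $j=1$ or $R_t>v_{j-1}$, so under $M$ type $t$ keeps the item only at values $v\ge v_j$. Values are nonnegative, so her payment under $M$ is

$$W_t(R_t)-u_t\;\le\; W_t(v_j)-C_t(v_j)+a\;=\;a+v_j\,q_t(v_j).$$

The right side is her payment under $M(P)$.

Lastly, the path leaves column $t$ in the lowest row $j$ with $v_j\ge\min(R_1,\dots,R_t)$, or in row $n$ if there is none. Hence it uses no more rows than $M$ has distinct refunds. ∎

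### 3.2 A dynamic program to compute the optimal deterministic mechanism

Let $U(t,j)$ be the largest weight of a sequence of steps from $(t,j)$ to $(m+1,1)$.

> **Algorithm 1.** An optimal deterministic menu.
>
> 1. Compute all $\bar F_t$ and $q_t(v_j)$ by suffix sums. Set $U(m+1,j)=0$ for all $j$.
> 2. For $t=m,\dots,1$ and $j=1,\dots,n$, set
> $$U(t,j)=\max\big\{\,f_tv_jq_t(v_j)+U(t+1,j),\ \ \bar F_t\delta_t(j)+U(t,j-1)\,\big\},$$
> omitting the second entry when $j=1$.
> 3. Follow maximizing steps from $(1,n)$ to obtain a path $P$. Output $M(P)$.

**Theorem 1.** *With $m$ ordered buyer types and $n$ values, Algorithm 1 returns an optimal deterministic refund mechanism in time $O(mn)$. This mechanism has at most $n$ options, and all its refunds lie in $V$.*

*Proof.* The algorithm finds a path $P$ of maximum weight in constant time per vertex. By Lemma 1, $M(P)$ is a mechanism with revenue $w(P)$ and at most one option per row. By Lemmas 1 and 2, the revenue of any mechanism is at most the weight of some path, and hence at most $w(P)$. ∎

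### 3.3 Optimal menus with small size

Lemma 2 never enlarges the menu. A limit on the number of options is therefore a limit on the number of rows used.

**Theorem 2.** *With $m$ ordered buyer types and $n$ values, an optimal deterministic refund mechanism among those with at most $c\ge1$ options can be found in time $O(mnc)$.*

*Proof.* By Lemmas 1 and 2, we need a heaviest path that uses at most $c$ rows. Extend the state to $(t,j,i,b)$, where $i\in\{0,\dots,c\}$ is the remaining budget and $b\in\{0,1\}$ records whether row $j$ has been paid for. A down step leads to $(t,j-1,i,0)$. A right step leads to $(t+1,j,i-1+b,1)$ and is allowed if $i-1+b\ge0$. This acyclic graph has $O(mnc)$ edges, and we compute a longest path from $(1,n,c,0)$ to column $m+1$. ∎

**Remark.** As in [1], every type is assigned an option, and all assigned options are counted. One may instead let the buyer decline without counting this as an option. To do so, add a new top value of probability zero. Declining is equivalent to the option whose price and refund equal that value, so it suffices not to charge for the top row. The same change works in Section 4.3.

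## 4 Discrete setting with ordered item types

Now the item has a type $s\in[k]$, drawn with probability $\gamma_s>0$ independently of $t$, and the buyer's value is $v(t,s)$. All buyers rank the item types in the same way. We number them from best to worst, so $v(t,1)\ge\dots\ge v(t,k)$. Take $V$ to be the set of values that occur, so that $n\le mk$.

We have $v(t,s)\ge x$ exactly when $q_t(x)\ge\gamma_1+\dots+\gamma_s$. By Assumption 1, $v(t,s)$ is therefore nondecreasing in $t$.

### 4.1 Menu size

Let $h_s(t)$ be the index of $v(t,s)$ in $V$, and put $h_s(0)=1$ and $h_s(m+1)=n$. Define two sets of vertices:

$$K_s=\{(t,j): j\le h_s(t)\},\qquad E_s=\{(t,j): h_s(t-1)\le j\le h_s(t)\}.$$

The set $K_s$ is the region in which item type $s$ is kept, and $E_s$ is its boundary. Write $(t,j)\preceq(t',j')$ if $t\le t'$ and $j\ge j'$. A *chain* is a sequence $x_1\preceq\dots\preceq x_k$ with $x_s\in E_s$. Its *value* is

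$$\sum_{s=1}^k\gamma_s\,\Pi(x_s),\qquad\text{where }\ \Pi(t,j)=\bar F_t\,v_j .$$

**Lemma 3.** *Every path passes through a chain whose value equals the weight of the path. Every path through a chain weighs at least the value of that chain. Every chain lies on a path that uses at most $k$ rows.*

*Proof.* A step of either kind from $x=(t,j)$ to $x'$ has weight $q_t(v_j)\big(\Pi(x)-\Pi(x')\big)$, and

$$q_t(v_j)=\sum_s\gamma_s\,\mathbf 1[x\in K_s].$$

A path $P$ never leaves $K_s$ after entering it, and it ends in $K_s$ with $\Pi=0$. Let $x_s$ be its first vertex in $K_s$. Telescoping separately for each $s$ gives

$$w(P)=\sum_s\gamma_s\,\Pi(x_s). \tag{4}$$

Since $K_1\supseteq\dots\supseteq K_k$, we have $x_1\preceq\dots\preceq x_k$. If $x_s=(t,j)$ had $j<h_s(t-1)$, then both its possible predecessors $(t-1,j)$ and $(t,j+1)$ would exist and lie in $K_s$, contradicting the choice of $x_s$. So $x_s\in E_s$, which proves the first claim.

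The second claim follows from (4), because $E_s\subseteq K_s$ and $\Pi$ is nonincreasing along a path.

For the third, reach each vertex of the chain in turn by going down and then right. From the last one, go right to column $m+1$ and then down. This path uses only rows of the chain. ∎

By Lemmas 1–3, the optimal revenue is the largest value of a chain, and $k$ options suffice to attain it.

### 4.2 A dynamic program to compute the optimal deterministic mechanism

We use the standard sliding-window technique. Given a list of numbers and a sequence of index intervals whose endpoints never decrease, all the interval maxima can be found in time linear in the length of the list plus the number of intervals. To do this, keep a double-ended queue of candidates. Before appending an entry, remove smaller entries from the back, and remove entries from the front when they leave the interval. The front is then the maximum, and each entry is inserted and removed at most once. An empty maximum is $-\infty$.

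**Theorem 3.** *With $m$ ordered buyer types and $k$ ordered item types, an optimal deterministic refund mechanism can be found in time $O(mk^2)$. It has at most $k$ options.*

*Proof.* Merging the $k$ sorted lists $v(\cdot,s)$ gives $V$ and the functions $h_s$ in time $O(mk^2)$. For $y\in E_s$, let $D_s(y)$ be the largest value of a partial chain $x_1\preceq\dots\preceq x_s=y$. Then $D_1(y)=\gamma_1\Pi(y)$, and for $s\ge2$,

$$D_s(y)=\gamma_s\Pi(y)+\max\{D_{s-1}(x):x\in E_{s-1},\ x\preceq y\}.$$

Each $E_s$ has $m+n$ vertices. When they are listed lexicographically, both coordinates are nondecreasing. For $y=(t,j)$, the vertices of $E_{s-1}$ with column at most $t$ form a prefix of the list, and those with row at least $j$ form a suffix. The maximum is therefore over an interval, whose endpoints never decrease as $y$ runs through $E_s$.

Each $s$ thus takes time $O(m+n)$, for a total of $O(k(m+n))=O(mk^2)$. Backtrack to a best chain, take the path $P$ through it that uses at most $k$ rows, and output $M(P)$. Computing its fees takes $O(k)$ time per step of $P$, which is within the bound. ∎

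### 4.3 Optimal menus with small size

With a limit of $c$ options, we must recognize the chains that lie on a path using at most $c$ rows. Extend each chain by $x_0=(1,n)$ and $x_{k+1}=(m+1,1)$. Give each $x_s$ a label $b_s\in\{0,1\}$, meant to indicate that its row is on the menu. A link between consecutive labelled vertices $(x,b)$ and $(y,b')$ is *free* in three cases:

1. $b=1$ and $b'=0$;
2. $b=b'=1$, and $x,y$ share a row;
3. $b=b'=0$, and $x,y$ share a column.

All other links are *paid*. The *cost* of the labelling is $b_0$ plus the number of paid links.

**Lemma 4.** *A chain lies on a path using at most $c$ rows if and only if it has a labelling of cost at most $c$.*

*Proof.* Given a labelling, select the row of $x_0$ if $b_0=1$, and select the row in which each paid link ends. By induction along the chain, every vertex labelled $1$ lies in a selected row. Traverse paid links by going down and then right, and free links by going right and then down. All right steps then lie in selected rows.

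Conversely, given a path through the chain, label a vertex $1$ exactly when the path uses its row. Consider a paid link from $(x,b)$ to $(y,b')$. We claim that the path uses a row strictly below $x$ and not below $y$. If $b'=1$, the row of $y$ qualifies. If $b'=0$, then $b=0$ and the columns differ, so the path steps right between $x$ and $y$ in a row other than that of $x$. These ranges of rows are disjoint for different links and exclude the row of $x_0$. Hence the cost is at most the number of rows used. ∎

**Theorem 4.** *With $m$ ordered buyer types and $k$ ordered item types, an optimal deterministic refund mechanism among those with at most $c\ge1$ options can be found in time $O(mk^2c)$.*

*Proof.* By Lemmas 1–4, we need a most valuable chain with a labelling of cost at most $c$. Put $E_0=\{x_0\}$, $E_{k+1}=\{x_{k+1}\}$ and $\gamma_{k+1}=0$. Let $D_s(y,b',i)$ be the largest value of a labelled partial chain of cost at most $i$ that ends at $y\in E_s$ with label $b'$, or $-\infty$ if there is none. Thus $D_0(x_0,b,i)=0$ when $b\le i$, and

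$$D_s(y,b',i)=\gamma_s\Pi(y)+\max\Big\{\max_{\text{all links}}D_{s-1}(x,b,i-1),\ \max_{\text{free links}}D_{s-1}(x,b,i)\Big\}.$$

Here the links run from $(x,b)$ to $(y,b')$, with $x\in E_{s-1}$ and $x\preceq y$. Including free links in the first maximum is harmless, since $D_{s-1}$ is nondecreasing in $i$.

Fix $b$, $b'$ and $i$. Each maximum ranges over $x\preceq y$, possibly restricted to the row or the column of $y$. As before, these conditions define intervals whose endpoints never decrease. So each $s$ takes $O(c)$ sliding-window passes, and the total time is $O(ck(m+n))=O(mk^2c)$. Backtracking and the construction in Lemma 4 give the path, and we output its mechanism. ∎

## 5 Discrete setting with uniformly distributed item types

Finally, suppose the $k$ item types are equally likely, but buyers may rank them differently. We follow the reduction in [1, Section 5].

**Theorem 5.** *With $m$ ordered buyer types and $k$ uniformly distributed item types, the conclusions of Theorems 3 and 4 hold.*

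*Proof.* Sort the $k$ values of each buyer type in decreasing order, in total time $O(mk^2)$. Because the item types are equally likely, this leaves every $G_t$ unchanged. Utilities and payments depend on the values only through these distributions. The sorted instance has ordered item types, so Theorems 3 and 4 apply. ∎

## References

1. Alaei, S., Chawla, S., Huang, Z., Makhdoumi, A., Malekian, A.: Deterministic refund mechanisms. arXiv:2507.04148 (2025)
2. Courty, P., Li, H.: Sequential screening. Review of Economic Studies 67(4), 697–717 (2000)
3. Eső, P., Szentes, B.: Optimal information disclosure in auctions and the handicap auction. Review of Economic Studies 74(3), 705–731 (2007)
4. Goldman, M.B., Leland, H.E., Sibley, D.S.: Optimal nonuniform prices. Review of Economic Studies 51(2), 305–319 (1984)
5. Krähmer, D., Strausz, R.: Sequential versus static screening: An equivalence result. Games and Economic Behavior 106, 317–328 (2017)
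6. Lovejoy, W.S.: Optimal mechanisms with finite agent types. Management Science 52(5), 788–803 (2006)
7. Malakhov, A., Vohra, R.V.: Single and multi-dimensional optimal auctions: A network approach. Discussion Paper 1397, Northwestern University (2004)
8. Moore, J.: Global incentive constraints in auction design. Econometrica 52(6), 1523–1535 (1984)
9. Wilson, R.: Nonlinear Pricing. Oxford University Press (1993)
10. Yang, F.: Costly multidimensional screening. arXiv:2109.00487 (2021)

## A Virtual values for the discrete setting

Nothing above depends on this appendix. Suppose $M(P)$ gives type $t$ the refund $r_t$, and put $r_0=v_n$. The down steps in column $t\le m$ weigh $\bar F_t\big(C_t(r_t)-C_t(r_{t-1})\big)$ in total. Grouping terms by $r_t$ gives

$$w(P)=\sum_{t=1}^m f_tW_t(r_t)-\sum_{t=1}^{m-1}\bar F_{t+1}\big(C_{t+1}(r_t)-C_t(r_t)\big)=\sum_{t=1}^m\ \sum_{j:\,v_j\ge r_t}\psi(t,j),$$

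where

$$\psi(t,j)=f_t\,g_t(v_j)\,v_j-\bar F_{t+1}\,(v_{j+1}-v_j)\big(G_t(v_j)-G_{t+1}(v_j)\big).$$

Here $g_t$ and $G_t$ are the probability mass and cumulative distribution functions, and the second term is omitted when $t=m$ or $j=n$. The number $\psi(t,j)$ is the virtual value weighted by probability, a form that also makes sense when $g_t(v_j)=0$.

Paths correspond to the allocations $z(t,j)\in\{0,1\}$ that are nondecreasing in both arguments and have $z(t,n)=1$. The last requirement costs nothing, since $\psi(t,n)\ge0$. By Lemmas 1 and 2, the optimal deterministic revenue is therefore the maximum of the virtual welfare $\sum_{t,j} z(t,j)\psi(t,j)$ over all $\{0,1\}$-valued allocations that are nondecreasing in both arguments.

Our formula uses the gap above $v_j$, whereas formula (VV-disc) of [1] uses the gap below it. The two are not interchangeable. Take two equally likely types, the first uniform on $\{1,2\}$ and the second with value $2$. The single option $(2,2)$ leaves both types zero utility and earns $3/2$. The formula above gives $3/2$, while (VV-disc) as printed gives $5/4$. Thus the characterization proved here is that of [1] with this index corrected.
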